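\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\M}[1]{\boldsymbol{#1}}
\newcommand{\D}[1]{\mathcal{D}(#1)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}

\title{A Union Bound Suffices for Estimating\\ the Diagonal of a Real Symmetric Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Monte Carlo diagonal estimators based on standard and sparse Rademacher vectors, we give a
short, self-contained proof of the normwise error bound of Hallman, Ipsen, and Saibaba. This bound
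features an intrinsic dimension in place of the matrix dimension, and was derived from a matrix
Bernstein inequality. Our proof needs only Markov's inequality and a union bound over the diagonal
elements. The idea is to give every row its own Chernoff parameter, which changes one line in the
textbook proof of the scalar Bernstein inequality. The resulting bound is also sharper, because its
prefactor decreases with the sampling amount. Short scalar arguments recover the companion bounds
for vectors with bounded fourth moments and for derivative-based global sensitivity metrics.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 60E15, 65C05, 68W20

\section{Introduction}
We revisit the accuracy of the Monte Carlo estimator
\begin{equation}\label{e_est}
\widehat{\M{A}}\equiv\frac1N\sum_{k=1}^N\M{A}\V{w}_k\V{w}_k^\top ,
\end{equation}
built from independent random vectors $\V{w}_k$. Its diagonal approximates that of a symmetric matrix
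$\M{A}\in\R^{n\times n}$ at the price of $N$ matrix vector products. Uses range from electronic
structure calculations to sensitivity analysis \cite{BKS07,HIS23}.

The main theorem of Hallman, Ipsen, and Saibaba \cite[Theorem~3.5, with its special case
Theorem~3.2]{HIS23} concerns standard and sparse Rademacher vectors. It asserts that
\begin{equation}\label{e_goal}
\prob\Big[\max_{1\le i\le n}|\widehat a_{ii}-a_{ii}|\ge t\Big]
\le 8d\,\exp\left(\frac{-Nt^2}{2(K_1+tK_2/3)}\right),\qquad t>0 .
\end{equation}
Here $K_1$ and $K_2$ are explicit bounds for the variance and the magnitude of the error that one
sample makes in one diagonal element. The \emph{intrinsic dimension} $d$ is the sum of the $n$
variances divided by the largest one, and can be much smaller than $n$.

The factor $d$ is the only obstacle to a routine proof. A union bound over the usual scalar Bernstein
inequality does not produce it, because the right-hand side of that inequality stays away from zero as
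the variance tends to zero. We repair this defect of the scalar inequality, after which the union bound
does produce \eqref{e_goal}.

\paragraph{Literature review.}
Monte Carlo diagonal estimation goes back to Bekas, Kokiopoulou, and Saad \cite{BKS07}. Baston and
Nakatsukasa \cite{BN22} bound the componentwise errors and their Euclidean norm, and Dharangutte and
Musco \cite{DM23} give a dimension-free analysis for the Euclidean norm.

The only proof of \eqref{e_goal} that we know of is the one in \cite{HIS23}. It applies the intrinsic
dimension matrix Bernstein inequality of Minsker \cite{Minsker17}, in the form given by Tropp
\cite[Chapter~7]{Tropp15}. The closest later work is by Martinez-Taboada and Ramdas \cite{MR26}, who
simplify the proof of this matrix inequality and lower its constant from $8$ to $2$. All three proofs of
the matrix inequality rest on Lieb's concavity theorem. In addition, they replace the exponential by a
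test function that vanishes at zero ($e^x-1-x$ or $\cosh x-1$), extract the intrinsic dimension from a
trace by a convexity estimate, and then convert the test function back to an exponential. Specializing
these proofs to diagonal matrices would dispense with Lieb's theorem, but leave the other three steps.
Our proof has none of them.

What we do borrow is the classical power series proof of Bernstein's inequality
\cite[Chapter~2]{BLM13}. Union bounds that profit from unequal variances are also familiar, for instance
for maxima of Gaussian variables \cite{vH17} and of empirical frequencies \cite{CK23}. We have not seen
the choice of Chernoff parameter in Lemma~\ref{l_key} elsewhere.

\subsection{Contributions and overview}
We prove a scalar tail bound (section~\ref{s_back}) and deduce the normwise bounds for Rademacher
vectors (section~\ref{s_rade}). The remaining two normwise theorems of \cite{HIS23} are treated
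afterwards (sections \ref{s_fourth} and~\ref{s_appl}), and play no role in the proof of \eqref{e_goal}.
The main points are:
\begin{enumerate}
\item The entire proof of \eqref{e_goal} consists of Lemma~\ref{l_key} and the two steps in the proof of
Theorem~\ref{t_sparse}. It invokes no concentration inequality other than Markov's.
\item The proof gives more than \eqref{e_goal}. The variance ratios that add up to $d$ are raised to a
power proportional to $N$ (Theorem~\ref{t_sparse}), which lowers the sufficient sampling amount
(Corollary~\ref{c_sparse}).
\item None of the normwise theorems in \cite{HIS23} requires matrix concentration
(Theorems \ref{t_sparse}, \ref{t_fourth}, and~\ref{t_dgsm}).
\end{enumerate}

\section{Background}\label{s_back}
We fix notation (section~\ref{s_not}), prove the scalar tail bound (section~\ref{s_conc}), and express
the errors as sample means (section~\ref{s_setup}).

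\subsection{Notation}\label{s_not}
As in \cite{HIS23}, $\D{\M{A}}$ is the diagonal matrix with the same diagonal as $\M{A}$, so that
$\|\D{\M{A}}\|_2=\max_i|a_{ii}|$. The Frobenius norm is $\|\M{A}\|_F$, and
$\|\M{A}\|_\infty=\max_i\sum_j|a_{ij}|$.

A \emph{sparse Rademacher vector} with parameter $s\ge1$ has independent elements, which equal $\sqrt s$
and $-\sqrt s$ with probability $\frac1{2s}$ each, and are zero otherwise. The elements are therefore
symmetric about zero, with second moment $1$ and fourth moment $s$. The choice $s=1$ gives a
\emph{standard Rademacher vector}.

\subsection{A concentration inequality}\label{s_conc}
The following version of Bernstein's inequality gains a factor when the variance is smaller than the
bound $K_1$ in the exponent.

\begin{lemma}\label{l_key}
Let $K_1,K_2>0$, and let $X_1,\dots,X_N$ be independent copies of a random variable $X$ with
\[
\E[X]=0,\qquad \E[X^2]\le v\le K_1,\qquad |X|\le K_2 .
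\]
Then for $t>0$,
\[
\prob\left[\Big|\frac1N\sum_{k=1}^NX_k\Big|\ge t\right]\le 2\left(\frac{v}{K_1}\right)^{2u/3}e^{-u},
\qquad\text{where}\quad u\equiv\frac{Nt^2}{2(K_1+tK_2/3)} .
\]
\end{lemma}

\begin{proof}
Assume $v>0$, since otherwise $X=0$ almost surely. Set
\[
\ell\equiv\ln\frac{K_1}{v}\ge0,\qquad
\lambda\equiv\frac{t}{3K_1+tK_2}=\frac{2u}{3Nt},\qquad
\theta\equiv(3+\ell)\,\lambda .
\]
Since $3^j/j!\le 9/2$ for all integers $j\ge0$, the binomial theorem gives
\begin{equation}\label{e_binom}
\frac{(3+\ell)^m}{m!}=\sum_{j=0}^m\frac{3^j}{j!}\,\frac{\ell^{m-j}}{(m-j)!}
\le\frac92\,e^{\ell}=\frac{9K_1}{2v}.
\end{equation}
Expand the exponential, and use $\E[X]=0$, $\E[|X|^m]\le vK_2^{m-2}$ for $m\geq 2$, and
$1-\lambda K_2=3K_1\lambda/t>0$,
\[
\E\big[e^{\pm\theta X}\big]
\le1+\sum_{m\ge2}\frac{(3+\ell)^m}{m!}\,\lambda^m\,vK_2^{m-2}
\le1+\frac{9K_1\lambda^2}{2(1-\lambda K_2)}
=1+\frac{3\lambda t}{2}\le e^{u/N}.
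\]
By Markov's inequality and independence, each of the two tails satisfies
\[
\prob\Big[\pm\sum_{k=1}^NX_k\ge Nt\Big]\le e^{u-N\theta t}=e^{u-(3+\ell)\,2u/3}
=\left(\frac{v}{K_1}\right)^{2u/3}e^{-u}.\qedhere
\]
\end{proof}

For $\ell=0$, this is the textbook proof of Bernstein's inequality. The one new line is \eqref{e_binom}.
It shows that a variance smaller by the factor $e^{-\ell}$ pays for raising the Chernoff parameter from
$3\lambda$ to $(3+\ell)\lambda$.

\subsection{Setup for the analysis}\label{s_setup}
If the vectors in \eqref{e_est} are independent copies of $\V{w}=(w_1,\dots,w_n)^\top$, then the error
$\widehat a_{ii}-a_{ii}$ is the mean of $N$ independent copies of
\begin{equation}\label{e_Y}
Y_i\equiv w_i(\M{A}\V{w})_i-a_{ii}=a_{ii}(w_i^2-1)+\sum_{j\ne i}a_{ij}w_iw_j,\qquad 1\le i\le n .
\end{equation}
The normwise error is $\|\D{\M{A}}-\D{\widehat{\M{A}}}\|_2=\max_i|\widehat a_{ii}-a_{ii}|$. The variables
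$Y_1,\dots,Y_n$ depend on each other, but this is irrelevant for a union bound.

\section{Normwise bounds for Rademacher vectors}\label{s_rade}
We state the bound for standard Rademacher vectors (section~\ref{s_std}), and then prove it for sparse
Rademacher vectors, which include the standard ones (section~\ref{s_sparse}).

\subsection{Standard Rademacher vectors}\label{s_std}
The first result is \cite[Theorem~3.2]{HIS23}.

\begin{theorem}\label{t_std}
For a non-diagonal symmetric matrix $\M{A}\in\R^{n\times n}$, define
\[
K_1\equiv\|\D{\M{A}^2}-\D{\M{A}}^2\|_2,\qquad K_2\equiv\|\M{A}-\D{\M{A}}\|_\infty,\qquad
d\equiv\frac{\|\M{A}\|_F^2-\|\D{\M{A}}\|_F^2}{K_1}.
\]
Then the estimator \eqref{e_est} with independent standard Rademacher vectors satisfies \eqref{e_goal}.
\end{theorem}

\begin{proof}
Set $s=1$ in Theorem~\ref{t_sparse} below.
\end{proof}

\subsection{Sparse Rademacher vectors}\label{s_sparse}
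We bound the absolute error (Theorem~\ref{t_sparse}), and convert the bound into a sampling amount
(Corollary~\ref{c_sparse}). Inequality \eqref{e_main} below is
\cite[Theorem~3.5]{HIS23},\footnote{In that statement, the brackets around the numerator of $d(s)$ are
missing. We use the intended quantity, which is the intrinsic dimension in the proof there and is printed
in \cite[Corollary~3.6]{HIS23}.} and \eqref{e_sharp} is the sharper bound from which we deduce it.

\begin{theorem}\label{t_sparse}
Let $s=1$ or $s\ge2$. For a non-diagonal symmetric matrix $\M{A}\in\R^{n\times n}$, define
\begin{align*}
K_1&\equiv\|\D{\M{A}^2}+(s-2)\D{\M{A}}^2\|_2, & K_2&\equiv\|s\M{A}-\D{\M{A}}\|_\infty,\\
d&\equiv\frac{\|\M{A}\|_F^2+(s-2)\|\D{\M{A}}\|_F^2}{K_1}, &
v_i&\equiv(s-1)a_{ii}^2+\sum_{j\ne i}a_{ij}^2 .
\end{align*}
Let $\widehat{\M{A}}$ be the estimator \eqref{e_est} with independent sparse Rademacher vectors with
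parameter $s$. Then for $t>0$ and $u\equiv\frac{Nt^2}{2(K_1+tK_2/3)}$,
\begin{equation}\label{e_sharp}
\prob\left[\|\D{\M{A}}-\D{\widehat{\M{A}}}\|_2\ge t\right]
\le2e^{-u}\sum_{i=1}^n\left(\frac{v_i}{K_1}\right)^{2u/3},
\end{equation}
and consequently
\begin{equation}\label{e_main}
\prob\left[\|\D{\M{A}}-\D{\widehat{\M{A}}}\|_2\ge t\right]
\le8d\,\exp\left(\frac{-Nt^2}{2(K_1+tK_2/3)}\right).
\end{equation}
\end{theorem}

\begin{proof}
Symmetry gives $(\M{A}^2)_{ii}=\sum_ja_{ij}^2$, so that
\begin{equation}\label{e_rows}
K_1=\max_iv_i,\qquad K_2=\max_i\Big((s-1)|a_{ii}|+s\sum_{j\ne i}|a_{ij}|\Big),\qquad
d=\sum_{i=1}^n\frac{v_i}{K_1}\ge1 .
\end{equation}
Both $K_1$ and $K_2$ are positive because $\M{A}$ has a nonzero offdiagonal element.

\medskip\noindent\textit{1. One row.}
Fix $i$, and write \eqref{e_Y} as $Y_i=\sum_ja_{ij}\xi_j$, with $\xi_i\equiv w_i^2-1$ and
$\xi_j\equiv w_iw_j$ for $j\ne i$. All $\xi_j$ have mean zero. They are also uncorrelated: for $j\ne i$,
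flipping the sign of $w_j$ preserves the distribution of $\V{w}$, negates $\xi_j$, and leaves the other
$n-1$ variables unchanged. Furthermore,
\[
\E[\xi_i^2]=s-1,\quad|\xi_i|\le s-1,\qquad\text{and}\qquad
\E[\xi_j^2]=1,\quad|\xi_j|\le s\quad\text{for }j\ne i,
\]
where the bound on $|\xi_i|$ holds because $\xi_i=0$ if $s=1$, and $\xi_i\in\{-1,s-1\}$ if $s\ge2$. Hence
\[
\E[Y_i]=0,\qquad\E[Y_i^2]=v_i\le K_1,\qquad|Y_i|\le K_2 .
\]

\noindent\textit{2. Union bound.}
Lemma~\ref{l_key} gives $\prob[|\widehat a_{ii}-a_{ii}|\ge t]\le2(v_i/K_1)^{2u/3}e^{-u}$, and summing over
$i$ proves \eqref{e_sharp}. If $u\ge3/2$, then the sum in \eqref{e_sharp} is at most $d$, which implies
\eqref{e_main}. If $u<3/2$, then the right-hand side of \eqref{e_main} exceeds $8e^{-3/2}>1$.
\end{proof}

The proof of the main theorem is now complete. It also explains why $d$ appears: whenever
\eqref{e_main} is informative, row $i$ contributes at most $v_i/K_1$ times the Bernstein bound for the
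worst row. As $N$ grows with $t$ fixed, the sum in \eqref{e_sharp} decreases to the number of rows of
maximal variance, however large $d$ may be.

\begin{remark}[The constant]
The factor $8$ in \eqref{e_main} can be lowered to $2$ for all $t>0$, as also follows from \cite{MR26}. We
have just shown this for $u\ge3/2$, and for $u\le1/2$ we have $2de^{-u}>1$. For $1/2\le u\le3/2$,
convexity gives $e^u\le4u$, so Chebyshev's inequality and a union bound show that the probability is at
most $dK_1/(Nt^2)\le d/(2u)\le2de^{-u}$.
\end{remark}

\begin{remark}[Weaker assumptions]
With \eqref{e_rows} as the definition of the constants, the proof applies to nonsymmetric matrices. It
also applies to $1<s<2$ if $K_2$ is replaced by $\max\{K_2,\|\D{\M{A}}\|_2\}$, because $Y_i=-a_{ii}$ when
$w_i=0$, and $\xi_i=s-1$ otherwise.
\end{remark}

Next is a sampling amount that guarantees relative error $\epsilon$ with failure probability at
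most~$\delta$.

\begin{corollary}\label{c_sparse}
In the setting of Theorem~\ref{t_sparse}, assume $\D{\M{A}}\ne\M{0}$, pick $p\ge1$, and define
\[
\Delta_1\equiv\frac{K_1}{\|\D{\M{A}}\|_2^2},\qquad
\Delta_2\equiv\frac{K_2}{\|\D{\M{A}}\|_2},\qquad
d_p\equiv\sum_{i=1}^n\left(\frac{v_i}{K_1}\right)^p\le d .
\]
If $\epsilon>0$, $0<\delta<1$, and
\[
N\ge\frac{2(\Delta_1+\epsilon\Delta_2/3)}{\epsilon^2}\,
\max\left\{\frac{3p}{2},\ \ln\frac{2d_p}{\delta}\right\},
\]
then $\prob\big[\|\D{\M{A}}-\D{\widehat{\M{A}}}\|_2\le\epsilon\|\D{\M{A}}\|_2\big]\ge1-\delta$.
\end{corollary}

\begin{proof}
With $t=\epsilon\|\D{\M{A}}\|_2$, the condition on $N$ says that $2u/3\ge p$ and $2d_pe^{-u}\le\delta$.
Now apply \eqref{e_sharp}.
\end{proof}

For $p=1$ the maximum is less than $\ln(8d/\delta)$, the corresponding factor in
\cite[Corollaries 3.3 and~3.6]{HIS23}. Larger values of $p$ can help when $d$ is large because of many
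rows of small variance.

\section{Random vectors with bounded fourth moment}\label{s_fourth}
The mean square bound \cite[Theorem~4.1]{HIS23} was derived from a matrix moment inequality. We point out
that it follows, without its term of order $(\ln n)/N$, from the classical symmetrization argument for
Nemirovski's inequality \cite{DGVW10}. We use Khintchine's inequality in the following form
\cite[Theorem~9.21]{ODonnell14}: for independent uniform signs $\varepsilon_k$, real numbers $x_k$, and
$p\ge2$,
\begin{equation}\label{e_khin}
\E\Big[\big|\textstyle\sum_k\varepsilon_kx_k\big|^p\Big]^{2/p}\le(p-1)\sum_kx_k^2 .
\end{equation}

\begin{theorem}\label{t_fourth}
Let $\M{A}\in\R^{n\times n}$ with $n\ge3$. If the vectors in \eqref{e_est} are independent, with
$\E[\V{w}_k\V{w}_k^\top]=\M{I}$ and $\E[\|\V{w}_k\|_\infty^4]<\infty$, then
\[
\E\left[\|\D{\M{A}}-\D{\widehat{\M{A}}}\|_2^2\right]
\le\frac{8e\ln n}{N}\,\|\M{A}\|_\infty^2\,\max_{1\le k\le N}\E\left[\|\V{w}_k\|_\infty^4\right].
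\]
\end{theorem}

\begin{proof}
Let $\V{y}_k\in\R^n$ be the diagonal of $\M{A}\V{w}_k\V{w}_k^\top$. Its mean is the diagonal of $\M{A}$,
and $\|\V{y}_k\|_\infty\le\|\M{A}\|_\infty\|\V{w}_k\|_\infty^2$.

\medskip\noindent\textit{1. Symmetrization.}
Take independent copies $\V{y}_k'$ and independent uniform signs $\varepsilon_k$. Jensen's inequality,
the symmetry of $\V{y}_k-\V{y}_k'$, and the triangle inequality give
\[
\E\Big\|\sum_k(\V{y}_k-\E[\V{y}_k])\Big\|_\infty^2
\le\E\Big\|\sum_k\varepsilon_k(\V{y}_k-\V{y}_k')\Big\|_\infty^2
\le4\,\E\Big\|\sum_k\varepsilon_k\V{y}_k\Big\|_\infty^2 .
\]

\noindent\textit{2. Sum over rows.}
Set $p\equiv2\ln n\ge2$, so that $n^{2/p}=e$. For the expectation $\E_\varepsilon$ over the signs alone,
Jensen's inequality and \eqref{e_khin} give
\[
\E_\varepsilon\Big\|\sum_k\varepsilon_k\V{y}_k\Big\|_\infty^2
\le\Big(\sum_{i=1}^n\E_\varepsilon\Big|\sum_k\varepsilon_k(\V{y}_k)_i\Big|^p\Big)^{2/p}
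\le2e\ln n\,\sum_k\|\V{y}_k\|_\infty^2 .
\]
Take expectations, combine the two steps, and divide by $N^2$.
\end{proof}

\section{Application: a derivative-based global sensitivity metric}\label{s_appl}
Lemma~\ref{l_key} also yields \cite[Theorem~6.1]{HIS23}. Let $\V{z}=\nabla f(\V{x})$ be the gradient of
$f:\R^n\to\R$ at a random point $\V{x}$. The sensitivity metric is the diagonal of
$\M{C}\equiv\E[\V{z}\V{z}^\top]$. It is estimated by the diagonal of
$\widehat{\M{C}}\equiv\frac1N\sum_{k=1}^N\V{z}_k\V{z}_k^\top$, where the $\V{z}_k$ are independent copies
of $\V{z}$.

\begin{theorem}\label{t_dgsm}
Suppose $\|\V{z}\|_\infty\le\beta$ almost surely. Let $v_i\equiv c_{ii}(\beta^2-c_{ii})$, assume
$S_1\equiv\max_iv_i>0$, and set $d\equiv\sum_iv_i/S_1$. Then for $t>0$,
\[
\prob\left[\|\D{\M{C}}-\D{\widehat{\M{C}}}\|_2\ge t\right]
\le8d\,\exp\left(\frac{-Nt^2}{2(S_1+t\beta^2/3)}\right).
\]
\end{theorem}

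\begin{proof}
The error $\widehat c_{ii}-c_{ii}$ is the mean of $N$ independent copies of $Y_i\equiv z_i^2-c_{ii}$.
From $0\le z_i^2\le\beta^2$ and $\E[z_i^2]=c_{ii}$ we get $\E[Y_i]=0$, $|Y_i|\le\beta^2$, and
$\E[Y_i^2]=\E[z_i^4]-c_{ii}^2\le v_i$. Now repeat step~2 in the proof of Theorem~\ref{t_sparse} with
$K_1=S_1$ and $K_2=\beta^2$.
\end{proof}

This implies the bound in \cite{HIS23}, whose exponent has the larger constant
$\beta^2+\|\D{\M{C}}\|_2$ in place of $\beta^2$ and is stated without the factor $N$.

\section{Conclusion and future work}
The normwise bound for Rademacher diagonal estimators is a sum of scalar Chernoff bounds, provided that
the Chernoff parameter of each row is adapted to its variance. The argument uses the fact that diagonal
matrices share a fixed eigenbasis, so it does not prove the matrix Bernstein inequality itself. We leave
open whether a prefactor like the one in \eqref{e_sharp} is valid for sums of noncommuting random
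matrices.

\begin{thebibliography}{10}

\bibitem{BN22}
R.~A. Baston and Y.~Nakatsukasa.
\newblock Stochastic diagonal estimation: probabilistic bounds and an improved algorithm, 2022.
\newblock arXiv:2201.10684.

\bibitem{BKS07}
C.~Bekas, E.~Kokiopoulou, and Y.~Saad.
\newblock An estimator for the diagonal of a matrix.
\newblock {\em Appl. Numer. Math.}, 57(11--12):1214--1229, 2007.

\bibitem{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock {\em Concentration Inequalities: A Nonasymptotic Theory of Independence}.
\newblock Oxford University Press, 2013.

\bibitem{CK23}
D.~Cohen and A.~Kontorovich.
\newblock Local {G}livenko--{C}antelli.
\newblock In {\em Conference on Learning Theory (COLT)}, 2023.

\bibitem{DM23}
P.~Dharangutte and C.~Musco.
\newblock A tight analysis of {H}utchinson's diagonal estimator, 2022.
\newblock arXiv:2208.03268.

\bibitem{DGVW10}
L.~D\"umbgen, S.~van de Geer, M.~Veraar, and J.~A. Wellner.
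\newblock Nemirovski's inequalities revisited.
\newblock {\em Amer. Math. Monthly}, 117(2):138--160, 2010.

\bibitem{HIS23}
E.~Hallman, I.~C.~F. Ipsen, and A.~K. Saibaba.
\newblock Monte {C}arlo methods for estimating the diagonal of a real symmetric matrix.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 44(1), 2023.
\newblock Statements and numbering are quoted from arXiv:2202.02887.

\bibitem{MR26}
D.~Martinez-Taboada and A.~Ramdas.
\newblock Intrinsic dimension concentration inequalities for self-adjoint operators, 2026.
\newblock arXiv:2602.13465.

\bibitem{Minsker17}
S.~Minsker.
\newblock On some extensions of {B}ernstein's inequality for self-adjoint operators.
\newblock {\em Statist. Probab. Lett.}, 127:111--119, 2017.

\bibitem{ODonnell14}
R.~O'Donnell.
\newblock {\em Analysis of Boolean Functions}.
\newblock Cambridge University Press, 2014.

\bibitem{Tropp15}
J.~A. Tropp.
\newblock An introduction to matrix concentration inequalities.
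\newblock {\em Found. Trends Mach. Learning}, 8(1--2):1--230, 2015.

\bibitem{vH17}
R.~van Handel.
\newblock On the spectral norm of {G}aussian random matrices.
\newblock {\em Trans. Amer. Math. Soc.}, 369(11):8161--8178, 2017.

\end{thebibliography}
\end{document}
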